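# Bayesian Exploration with Arbitrary Priors: When Incentives Change the Regret Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal recommends actions to successive groups of agents, who play a game with unknown utilities. She learns from the outcomes, and her recommendations must be Bayesian incentive-compatible (BIC) in every round. Mansour, Slivkins, Syrgkanis and Wu introduced this model and, for finitely supported priors, obtained the regret rates of ordinary multi-armed bandits. We show that beyond finite priors, incentives change the rate itself.

Our main result is a dichotomy for all games with at least two agents, Bernoulli noise, and a prior density bounded above and below. The optimal regret against the best BIC policy is $\Theta(\log^2T)$ if the first-best recommendation is BIC, and $\Theta(T^{1/3})$ otherwise. For *every* prior and noise model, we characterize the optimal regret up to a factor $O(\log^2T)$, through a learning problem in which incentives are priced into the reward. Worst-case priors give regret $T^{2/3-o(1)}$, already in a routing game with two drivers and two roads. This exponent is tight when all joint actions are explorable, and otherwise no sublinear rate is guaranteed. With deterministic utilities, regret is constant for every prior.

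## 1 Introduction

A platform that advises its users also learns from them. It would like some users to try poorly understood options, but each user takes its advice only when this serves him. The literature on *incentivized exploration* asks how much this constraint slows down learning. The answer has been reassuring: under standard assumptions, incentives cost a prior-dependent constant, and regret grows at the same rate as in multi-armed bandits (Mansour et al., 2020; Sellke and Slivkins, 2023).

Mansour, Slivkins, Syrgkanis and Wu (2022), henceforth MSSW, posed the question for agents who affect one another. They too obtained the bandit rates: constant regret for deterministic utilities and logarithmic regret for stochastic ones. Both bounds need a finite state space, and the second competes only with policies whose incentives hold with a fixed positive margin. With finitely many states, a few samples identify the observable utilities exactly, so the cost of learning incentives *precisely* never arises. We remove both restrictions, and the answer changes.

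**Motivating example.** Two drivers choose between a congestible road $P$ and a reliable road $Q$. In some states $P$ is so good that both want it, while the platform would rather split them. A driver sent to $Q$ complies only if $P$ would be no better for him, on average over the states in which he is sent there. The platform therefore gains credibility by splitting the drivers also in states where $P$ is mediocre and jams badly. To recognize those states it must measure how bad the jam would be, and the only way to do so is to cause one.

A bandit algorithm compares two nearly optimal actions by playing them, which is cheap. Here, comparing two nearly optimal joint actions requires playing a third that is far from optimal.

**Our model.** We use the model of MSSW with an arbitrary prior over utility tables. Our policies are exactly BIC in every round, and they compete with all BIC policies, with no margin.

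**Results and techniques.** Call an instance *smooth* if the noise is Bernoulli and the prior has a density bounded above and below. We obtain the following rates.

| Setting | Optimal regret |
|---|---|
| Deterministic utilities, any prior | $O(1)$ |
| Smooth, at least two agents, first-best is BIC | $\Theta(\log^2T)$ |
| Smooth, at least two agents, first-best is not BIC | $\Theta(T^{1/3})$ |
| Bernoulli noise, all joint actions explorable | $O(T^{2/3})$; $\Omega(T^{2/3}/\log^2T)$ for some prior |
| Bernoulli noise, some joint action not explorable | can exceed any given $o(T)$ function |

The second and third rows hold for each individual instance. Without incentives, every smooth instance has regret $\Theta(\log^2T)$. Thus, whenever incentives cost anything in the one-shot game, they make learning polynomially expensive.

Three ideas drive the upper bounds. First, explorability is governed by a linear subspace of the finite-dimensional space of incentive constraints. After constantly many rounds, the principal can offset any small violation in this subspace. This replaces induction over finitely many states.

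Second, a policy that is BIC only on average over time can be made BIC in every round, by replaying completed runs to balance new ones. Hence one Lagrange multiplier, common to all rounds, characterizes the optimal regret of every instance up to logarithmic factors.

Third, for smooth priors, an incentive error of size $\varepsilon$ can be cancelled exactly at cost $O(\varepsilon^2)$, by changing the recommendation only in nearly tied states. This gives the tight rates.

## 2 Related Work

Incentivized exploration originates with Kremer et al. (2014) and Che and Hörner (2018). For one agent per round, Mansour et al. (2020) attain bandit rates up to prior-dependent factors, and Sellke and Slivkins (2023) make the loss additive for independent priors. Later work treats heterogeneous agents (Immorlica et al., 2019), linear bandits (Sellke, 2023; Schiffer and Sellke, 2025), and weaker assumptions on beliefs (Ramalingam et al., 2026; Chakarov et al., 2026). When the principal maximizes the utility of a single agent, the first-best is automatically BIC, so our polynomial separation does not arise. For games, the closest work is MSSW. We know of no earlier regret rates in their model for infinite state spaces.

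In online persuasion, Bernasconi et al. (2022) and Bacchiocchi et al. (2024) observe that bandit feedback does not reveal whether a recommendation is persuasive. They establish a worst-case tradeoff between regret $T^\alpha$ and cumulative incentive violation $T^{1-\alpha/2}$, which balances at $T^{2/3}$. This is the closest precedent for our lower bounds. Their state is redrawn in each round, and their algorithms violate incentives. Our state is persistent, incentives hold exactly, and each lower bound concerns one fixed, known prior.

The expense of learning from suboptimal actions is what separates hard from easy problems in partial monitoring (Bartók et al., 2014). The rate $\log^2T$ for Bayesian bandits is due to Lai (1987). The exponent $1/3$ comes from the same balance as in Bayesian sequential testing (Chernoff, 1961).

Several of our tools have antecedents. One BIC round is a Bayes correlated equilibrium (Bergemann and Morris, 2016), and pricing incentive constraints is classical (Myerson, 1991; Dughmi et al., 2019). Hiding exploration in a random round is from Mansour et al. (2020). Geometric growth of the exploration probability appears in Kremer et al. (2014) and Sellke and Slivkins (2023). The reweighting in Lemma 4.1 is related to Lemma 2.2 of Schiffer and Sellke (2025). Elimination with decreasing confidence is used by Auer and Ortner (2010) and Russo and Pacchiano (2026).

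## 3 Bayesian Exploration with arbitrary priors: model and results

There are $n$ agents per round. Agent $i$ has a finite action set $\mathcal A_i$ with at least two elements. Let $\mathcal A=\prod_i\mathcal A_i$ and $K=|\mathcal A|$. The *state* is a table $\theta=(\theta_a)_{a\in\mathcal A}$, where $\theta_a\in[0,1]^d$ and $d\ge n$. It is drawn once from a known Borel prior. The agents' utilities and the principal's reward are
$$u_i(a,\theta)=\theta_{a,i},\qquad f(a,\theta)=\langle\alpha,\theta_a\rangle,$$
for a fixed probability vector $\alpha$. Taking $d=n$ and uniform $\alpha$ gives social welfare. Taking $d=n+1$ and $\alpha=e_{n+1}$ gives an arbitrary reward, as in MSSW.

In round $t$, the principal chooses a joint action $a_t$ and privately recommends its components to $n$ new agents. She then observes an independent sample in $[0,1]^d$ with mean $\theta_{a_t}$, whose law is a known measurable function of $(a_t,\theta_{a_t})$. Let $\mathcal F_t$ be generated by her random seed and the history before round $t$.

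The *incentive vector* $g(a,\theta)\in\mathbb R^m$ has one coordinate for each agent $i$ and each ordered pair of distinct actions $x,x'\in\mathcal A_i$:
$$g_{i,x,x'}(a,\theta)=\mathbf 1\{a_i=x\}\,\big(u_i(a,\theta)-u_i((x',a_{-i}),\theta)\big).$$
Both $f$ and $g$ are linear in $\theta$, and $|g|\le\sqrt m$ in Euclidean norm. For a random joint action $X$, write
$$\mathrm{REW}(X)=\mathbb E f(X,\theta),\qquad G(X)=\mathbb E g(X,\theta).$$
We call $X$ *BIC* if $G(X)\ge0$ coordinatewise. A policy is BIC if every $a_t$ is BIC, and agents follow such policies.

**Stochastic utilities.** Utilities are *deterministic* if the sample equals its mean. Noise is *non-degenerate* if, for each $a$, the sample laws are mutually absolutely continuous over a set of states of prior probability one. An example is *Bernoulli noise*: the coordinates are independent Bernoulli variables, with means almost surely in $(0,1)$. A joint action is *explorable* if some BIC policy recommends it with positive probability. Let $B$ be the set of explorable joint actions.

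Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the instance, as do the constants in $O(\cdot)$ and $\Omega(\cdot)$.

### 3.1 Statement of the main results

The benchmark $\mathrm{OPT}$ is the supremum of $\mathrm{REW}(a_t)$ over all BIC policies and all rounds. Put $\mathrm{reg}(X)=\mathrm{OPT}-\mathrm{REW}(X)$. The optimal regret is
$$R^*(T)=\inf_{\text{BIC policies}}\ \sum_{t=1}^T\mathrm{reg}(a_t).$$
Every summand is nonnegative.

**Theorem 3.1.** *With deterministic utilities, $R^*(T)=O(1)$ for every prior.*

To state the general characterization, define the *incentive subspace* $L$ as the smallest subspace of $\mathbb R^m$ that almost surely contains $\mathbb E[g(a_t,\theta)\mid\mathcal F_t]$, for each BIC policy and each $t$. Call a policy *admissible* if $G(a_t)\in L$ in all its rounds. BIC policies are admissible. With non-degenerate noise, a policy is admissible exactly when it plays only in $B$ (Lemma 6.1).

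For $\lambda\in\mathbb R^m_{\ge0}$, the *virtual reward* is $f+\langle\lambda,g\rangle$. Let $V_\lambda(t)$ be the supremum of the expected total virtual reward over admissible $t$-round policies. Define
$$R^{\rm vir}(T)=\max_{0\le t\le T}\ \sup_{\lambda\ge0}\ \big(t\cdot\mathrm{OPT}-V_\lambda(t)\big).$$

**Theorem 3.2 (characterization).** *For every prior and every noise model, and all $T\ge2$,*
$$R^{\rm vir}(T)\ \le\ R^*(T)\ \le\ C\,\big(1+R^{\rm vir}(T)\big)\log^2T.$$
*A single BIC policy attains the upper bound for all $T$.*

An instance is *smooth* if the noise is Bernoulli and the prior has a density on $(0,1)^{dK}$ bounded above and below by positive constants. The *first-best* is the almost surely unique joint action $\arg\max_a f(a,\theta)$.

**Theorem 3.3 (dichotomy).** *For every smooth instance with $n\ge2$,*
$$R^*(T)=\begin{cases}\Theta(\log^2T)&\text{if the first-best is BIC,}\\ \Theta(T^{1/3})&\text{otherwise.}\end{cases}$$

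**Theorem 3.4 (worst-case priors).**

*(a) If the noise is non-degenerate and $B=\mathcal A$, then $R^*(T)=O(T^{2/3})$.*

*(b) There is a routing game with two drivers, two roads, Bernoulli noise, the welfare objective and $B=\mathcal A$, for which $R^*(T)=\Omega(T^{2/3}/\log^2T)$. Without incentives, the same instance admits regret $O(\log T)$.*

*(c) For every sequence $\varepsilon_T\to0$, there is a $2\times2$ game with Bernoulli noise for which $R^*(T)\ge\varepsilon_TT$ for all large $T$.*

### 3.2 Discussion of the benchmark

In a smooth instance, $\mathrm{OPT}$ is the best BIC reward of a principal who knows $\theta$ (Lemmas 6.2 and 7.1). The benchmark thus already pays for incentives in the one-shot game, and the $T^{1/3}$ is purely a cost of learning.

Both cases of Theorem 3.3 occur for the welfare objective with independent entries. Under the uniform prior, permuting the coordinates of any $\theta_a$ preserves the prior and the first-best. So each $u_i$ may be replaced by $f$ in the incentive constraints, and the first-best is BIC. It is not BIC if most of the prior mass lies near a prisoner's dilemma in which cooperation uniquely maximizes welfare.

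## 4 Warm-up and tools

### 4.1 Rules and subroutines

Given a $\sigma$-field $\mathcal G$, a *$\mathcal G$-rule* is a joint action drawn from a $\mathcal G$-measurable distribution using fresh randomness. We use three standard facts.

**Composition.** Choosing among rules by an independent coin averages their values of $(\mathrm{REW},G)$. *Replaying* an earlier recommendation preserves these values. In particular, a finite BIC policy extends to an infinite one. A *fresh copy* of a policy has its own seed and sees only its own observations. Its joint law with $\theta$ is the same whichever independently chosen rounds it occupies.

**Equilibrium rule.** Draw $X$ from a measurably selected correlated equilibrium of the game $\mathbb E[\theta\mid\mathcal G]$. Then $\mathbb E[g(X,\theta)\mid\mathcal G]\ge0$.

**Compactness.** The $\mathcal G$-measurable distributions on $\mathcal A$ form a weakly compact convex subset of $L^2$. So the expectations of any bounded vector-valued function of $(X,\theta)$, over all $\mathcal G$-rules $X$, form a compact convex set. We combine this with the minimax theorem (Sion, 1958): for a bi-affine function, a maximum over a compact convex set and an infimum over a convex set can be interchanged.

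### 4.2 The incentive subspace

**Lemma 4.1 (reserve).** *There are $\rho\in(0,1]$ and a BIC subroutine of fixed duration $t_0$ with the following property. For each $v\in L$ with $|v|\le\rho$, some rule $Y_v$ based on its data has $G(Y_v)\ge v$.*

*Proof.* If $L=\{0\}$, use an equilibrium rule. Otherwise, choose BIC policies $\pi_1,\dots,\pi_q$ and rounds $t_1,\dots,t_q$ such that the supports of the corresponding conditional incentive vectors span $L$. Run a fresh copy of each $\pi_j$ for $t_j$ rounds, one after another.

Let $X_j$ be the last recommendation of copy $j$, and let $\mathcal G_j$ be that copy's information when making it. Put $Z_j=\mathbb E[g(X_j,\theta)\mid\mathcal G_j]$. The matrix $\Sigma=\frac1q\sum_j\mathbb E[Z_jZ_j^\top]$ maps $L$ bijectively onto $L$. Let $\beta\in L$ solve $\Sigma\beta=2v$. If $\rho$ is small enough, then $|\langle\beta,Z_j\rangle|\le1$.

The rule $Y_v$ picks $j$ uniformly and replays $X_j$ with probability $(1+\langle\beta,Z_j\rangle)/2$. Otherwise it uses the equilibrium rule for $\mathcal G_j$, whose contribution to $G$ is nonnegative. Since $\mathbb EZ_j\ge0$,
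$$G(Y_v)\ \ge\ \frac1{2q}\sum_j\mathbb EZ_j+\frac12\Sigma\beta\ \ge\ v.\qquad\blacksquare$$

We call the data of this subroutine the *reserve*. It can be reused indefinitely.

**Corollary 4.2 (repair).** *If $G(X)\ge v$ for some $v\in L$, then mixing $X$ with a reserve rule of weight at most $|v|/\rho$ makes it BIC.*

*Proof.* For $v\ne0$, give $Y_{-\rho v/|v|}$ the weight $|v|/(\rho+|v|)$. ∎

Fix an integer $N\ge1+\sqrt m/\rho$.

**Lemma 4.3 (simulation).** *Let $\sigma$ be an admissible policy, with recommendations $a_s$ and information $\mathcal F_s$.*

*(a) Some BIC policy executes $s$ steps of a fresh copy of $\sigma$ in its first $t_0+Ns$ rounds, for every $s$.*

*(b) Almost surely, $\mathbb E[g(a_s,\theta)\mid\mathcal F_s]\in L$ for every $s$.*

*Proof.* (a) Collect the reserve, and divide the remaining time into blocks of $N$ rounds. Execute step $s$ in a uniformly random round of block $s$. In the other rounds of the block, use $Y_v$ with $v=-G(a_s)/(N-1)$. Each round has $G\ge\big(G(a_s)+(N-1)v\big)/N=0$.

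(b) Let $E$ be the event that step $s$ is executed in the first round of its block. It is independent of $\theta$ and $\mathcal F_s$. The simulating policy knows both $E$ and $\mathcal F_s$ at the start of that round. So for $z\perp L$ and bounded $\mathcal F_s$-measurable $\phi$, the definition of $L$ gives
$$0=\mathbb E\big[\mathbf 1_E\,\phi\,\langle z,g(a_s,\theta)\rangle\big]=\tfrac1N\,\mathbb E\big[\phi\,\langle z,g(a_s,\theta)\rangle\big].\qquad\blacksquare$$

## 5 Bayesian Exploration with deterministic utilities

We prove Theorem 3.1. Define a $K$-step policy $\gamma$, and write $\bar\theta^s=\mathbb E[\theta\mid\mathcal F_s]$. Step 1 uses an equilibrium rule. Each later step $s$ plays the first unplayed joint action $a$ with $g(a,\bar\theta^s)\in L$. If there is none, it replays $a_1$.

This policy is admissible, by induction on $s$. Indeed, following $\gamma$ for $s-1$ steps and then replaying $a_1$ is admissible. So $g(a_1,\bar\theta^s)\in L$ by Lemma 4.3(b), and step $s$ has its conditional incentive vector in $L$ in either case.

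Let $S$ be the random set of joint actions that $\gamma$ plays, and let $\mathcal G=\mathcal F_{K+1}$. A replay reveals nothing new, so after one replay the posterior mean stays fixed. If there is no replay, then $S=\mathcal A$. In both cases, almost surely,
$$g\big(a,\mathbb E[\theta\mid\mathcal G]\big)\in L\ \Longrightarrow\ a\in S.\tag{1}$$

Now take any BIC policy, with an independent seed $\omega$ and recommendations $X_t$. We claim that $X_t\in S$ almost surely, for all $t$. Suppose this holds before round $t$. Then $X_t$ is determined by $\mathcal G$ and $\omega$, so it is a $\mathcal G$-rule. Following $\gamma$ and then playing $X_t$ is admissible, because $G(X_t)\in L$. By Lemma 4.3(b) and the independence of $\omega$, we have $g(X_t,\mathbb E[\theta\mid\mathcal G])\in L$. Now (1) gives $X_t\in S$.

Thus every recommendation of every BIC policy is a $\mathcal G$-rule. By compactness, some BIC $\mathcal G$-rule has reward at least $\mathrm{OPT}$. Simulate $\gamma$ and then use this rule forever. The regret is at most $t_0+NK$. ∎

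## 6 Bayesian Exploration with stochastic utilities: arbitrary priors

### 6.1 Explorability and the benchmark

In this subsection the noise is non-degenerate. Write $\theta_B=(\theta_b)_{b\in B}$ and $\varphi(\theta_B)=\mathbb E[\theta\mid\theta_B]$. The run of a policy that plays only in $B$ is conditionally independent of $\theta$ given $\theta_B$. If such a policy samples each $b\in B$ infinitely often, then its run determines $\theta_B$. By martingale convergence, its posterior mean then tends to $\varphi(\theta_B)$ almost surely.

**Lemma 6.1.** *For each $a\in B$, we have $g(a,\varphi(\theta_B))\in L$ almost surely. A policy is admissible if and only if it almost surely plays only in $B$.*

*Proof.* For each $b\in B$, fix a finite BIC policy $\pi_b$ whose last recommendation is $b$ with positive probability. By non-degeneracy, this probability is positive in almost every state.

Run $\pi_a$, and let $X$ be its last recommendation. Then run fresh copies of all the $\pi_b$ cyclically, forever. This policy is BIC and samples each $b\in B$ infinitely often. Replaying $X$ in any later round $t$ would also be BIC, so $g(X,\mathbb E[\theta\mid\mathcal F_t])\in L$. Letting $t\to\infty$ gives $g(X,\varphi(\theta_B))\in L$. Since $\Pr[X=a\mid\theta]>0$ almost surely, the first claim follows.

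A policy that plays only in $B$ therefore has $G(a_t)=\mathbb E\,g(a_t,\varphi(\theta_B))\in L$. The converse follows from Lemma 4.3(a). ∎

**Lemma 6.2.** *$\mathrm{OPT}$ is the maximal reward of a BIC rule that is based on $\theta_B$ and takes values in $B$.*

*Proof.* Let $X^*$ attain this maximum. Conditional independence gives $\mathrm{OPT}\le\mathrm{REW}(X^*)$.

For the converse, collect $s$ samples of each $b\in B$ in $O(s)$ BIC rounds, using Lemmas 4.3 and 6.1. Draw $\theta'_B$ from the posterior, and let $X$ be the rule $X^*$ applied to $\theta'_B$. As usual in posterior sampling (Russo and Van Roy, 2014), $\theta_B$ and $\theta_B'$ have the same joint law with the data. Hence
$$G(X)=\mathbb E\,g(X,\varphi(\theta_B)),\qquad G(X^*)=\mathbb E\,g(X,\varphi(\theta'_B)),$$
and likewise for rewards. For any estimator $\hat\varphi$ based on the data, it follows that
$$|G(X)-G(X^*)|+|\mathrm{REW}(X)-\mathrm{REW}(X^*)|\le C\,\mathbb E|\varphi(\theta_B)-\hat\varphi|.$$
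Moreover, $G(X)-G(X^*)\in L$ by Lemma 6.1. So Corollary 4.2 gives a BIC rule with reward at least $\mathrm{REW}(X^*)-C\,\mathbb E|\varphi(\theta_B)-\hat\varphi|$. Take $\hat\varphi$ to be the posterior mean and let $s\to\infty$. ∎

*Proof of Theorem 3.4(a).* Here $\varphi(\theta_B)=\theta$. In the preceding proof, the empirical mean has expected error $O(s^{-1/2})$. Using the repaired rule in all remaining rounds gives regret $O(s+Ts^{-1/2})$. Take $s=\lceil T^{2/3}\rceil$. ∎

### 6.2 From average incentives to per-round incentives

We return to an arbitrary noise model.

**Lemma 6.3.** *Suppose a BIC policy has collected the reserve and has a BIC rule $X_{\rm old}$ available. Let $\sigma$ be an $h$-step subroutine, which may use the reserve, such that:*

*(i) each step $s$ has $G\ge v_s$ for some $v_s\in L$ with $|v_s|\le\sqrt m$;*

*(ii) the recommendation $X_{\rm new}$ of $\sigma$ at a uniformly random step is BIC.*

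*Then $\sigma$ can be executed within a BIC subroutine whose duration is fixed and lies between $2h$ and $Ch\log(2h)$. Each round has regret at most $\max\{\mathrm{reg}(X_{\rm old}),\mathrm{reg}(X_{\rm new})\}+1/h$.*

*Proof.* Let $r=\lceil\log_2(Nh)\rceil$ and $p_i=2^{i-r}$. Independently draw $I\in\{0,\dots,r\}$ with $\Pr[I\le i]=p_i$. There are stages $0,\dots,r$, and $\sigma$ is executed once, in stage $I$.

Stage 0 has $h$ rounds. In its round $s$, execute step $s$ if $I=0$. On a disjoint event of probability $(N-1)p_0$, determined by the seed, use $Y_{-v_s/(N-1)}$. Otherwise use $X_{\rm old}$. This round is BIC, and its regret is at most $\mathrm{reg}(X_{\rm old})+Np_0$, where $Np_0\le1/h$.

Stage $i\ge1$ has $2h$ rounds. For its round $t$, let $S_t=\{s\in[h]:0\le t-s<h\}$. Proceed as follows.

- If $I=i$, execute $\sigma$ in consecutive rounds, after a delay that is uniform in $\{0,\dots,h-1\}$.
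- If $I<i$, then $\sigma$ is already complete. In round $t$, draw $s\in[h]$ uniformly, and replay step $s$ if $s\notin S_t$.
- In all other cases, use $X_{\rm old}$.

Note that $\Pr[I=i]=\Pr[I<i]=p_{i-1}$. In round $t$, each step in $S_t$ is executed with probability $p_{i-1}/h$, and each other step is replayed with the same probability. The joint law of $\theta$ and the run of $\sigma$ does not depend on the schedule. So the round is a mixture of $X_{\rm new}$ and $X_{\rm old}$ with weights $p_{i-1}$ and $1-p_{i-1}$. The total duration is $h(1+2r)$. ∎

### 6.3 Putting this together: proof of Theorem 3.2

A BIC policy is admissible and has $\langle\lambda,G(a_s)\rangle\ge0$. So its reward in the first $t$ rounds is at most $V_\lambda(t)$. Its regret is nondecreasing in time, which proves the lower bound.

For the upper bound, fix $h$. The time-averaged pairs $(\mathrm{REW},G)$ of admissible $h$-step policies form a bounded convex subset of $\mathbb R\times L$. Let $\mathcal K$ be its closure. By the minimax theorem,
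$$\max_{(y,v)\in\mathcal K}\ \inf_{\lambda\ge0}\ \big(y+\langle\lambda,v\rangle\big)=\inf_{\lambda\ge0}\frac{V_\lambda(h)}h\ \ge\ \mathrm{OPT}-\frac{R^{\rm vir}(h)}h.$$
So some $(y,v)\in\mathcal K$ has $v\ge0$ and $y\ge\mathrm{OPT}-R^{\rm vir}(h)/h$.

Take an admissible policy whose pair is within $1/h$ of this point. Mix it with the reserve rule given by Corollary 4.2, tossing the coin once for all $h$ steps. The resulting subroutine $\sigma_h$ satisfies both conditions of Lemma 6.3, and
$$\mathrm{reg}(X_{\rm new})\le\big(R^{\rm vir}(h)+C\big)/h.$$

Our policy collects the reserve and initializes $X_{\rm old}$ to an equilibrium rule. In epoch $j=1,2,\dots$, it applies Lemma 6.3 to $\sigma_{2^j}$ and then replaces $X_{\rm old}$ by $X_{\rm new}$. Epoch $j$ has total regret at most $Cj\,(1+R^{\rm vir}(2^j))$. It lasts at least $2^{j+1}$ rounds, so every epoch that starts by round $T$ has $2^j\le T$. Summing over these epochs proves the theorem. ∎

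## 7 Bayesian Exploration with stochastic utilities: smooth priors

Fix a smooth instance with $n\ge2$. This section proves the upper bounds in Theorem 3.3. The matching lower bounds are in Appendix A.

### 7.1 Preliminaries: virtual rewards

**Lemma 7.1.** *$B=\mathcal A$ and $L=\mathbb R^m$.*

*Proof.* Suppose $c\notin B$. By the density bounds, all entries of $\varphi(\theta_B)$ at joint actions outside $B$ are at least some $\kappa>0$. With positive probability, for all $a\in B$ and all $i$, we have $\theta_{a,i}>\kappa$ if $a_i=c_i$, and $\theta_{a,i}<\kappa/2$ otherwise. The game $\varphi(\theta_B)$ then has the following property: at every $a\in B$, each agent with $a_i\ne c_i$ strictly gains by switching to $c_i$.

A game with this property has no correlated equilibrium supported in $B$. After sufficiently many samples of each $b\in B$, the posterior mean game has the property with positive probability. The equilibrium rule then leaves $B$ with positive probability, a contradiction.

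By Lemma 6.1 and linearity, $g(a,\theta)\in L$ for all $a$ and all $\theta\in\mathbb R^{dK}$. If the only nonzero entry of $\theta$ is $\theta_{(x',a_{-i}),i}=-1$, then $g(a,\theta)$ is the basis vector indexed by $(i,a_i,x')$. Hence $L=\mathbb R^m$. ∎

By Lemma 6.2, $\mathrm{OPT}$ is the value of a convex program over rules based on $\theta$. By Lemma 4.1, this program is strictly feasible. Lagrange duality gives $\lambda\ge0$ such that
$$\mathrm{OPT}=\mathbb E\max_aw_a(\theta),\qquad\text{where } w_a(\theta)=f(a,\theta)+\langle\lambda,g(a,\theta)\rangle.\tag{2}$$
Moreover, an optimal rule maximizes $w_a$ almost surely and satisfies complementary slackness. If the first-best is BIC, we take $\lambda=0$. Otherwise necessarily $\lambda\ne0$.

**Lemma 7.2.** *The linear forms $w_a$ are linearly independent. For any $a\ne b$, there is an interior state at which $w_a=w_b>w_c$ for all other $c$.*

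*Proof.* Choose $j$ with $\alpha_j>0$. Consider the matrix whose $(a,c)$ entry is the coefficient of $\theta_{c,j}$ in $w_a$. In each row, the diagonal entry exceeds the sum of the absolute off-diagonal entries by $\alpha_j$. So the matrix is invertible. All the $w_a$ are equal at the center of the cube, and by independence we can perturb their values arbitrarily within a small neighborhood. ∎

We call such a state an *$(a,b)$-tie*. Let $a^*$ be the almost surely unique maximizer of $w_a$. Define
$$\Delta_a=w_{a^*}-w_a,\qquad\Delta=\min_{a\ne a^*}\Delta_a,\qquad\ell(X)=\mathbb E\Delta_X,\qquad G^*=G(a^*).$$
Then $G^*\ge0$ and $\langle\lambda,G^*\rangle=0$. By (2), every random joint action $X$ satisfies
$$\mathrm{reg}(X)=\ell(X)+\langle\lambda,G(X)\rangle.\tag{3}$$
Since the density is bounded and each $w_a-w_b$ is a nonzero linear form,
$$\Pr[\Delta\le y]\le Cy\qquad\text{for all }y\ge0.\tag{4}$$

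The next observation is where we use $n\ge2$. Given a coordinate $(i,x,x')$, choose $a$ with $a_i=x$. Let $c=(x',a_{-i})$, and let $b$ differ from $a$ in every component. Then $b_{-i}\ne c_{-i}$, and therefore:

> $(\star)$ The joint actions $a,b,c$ are distinct. The entry $\theta_{c,i}$ occurs in $g(a,\cdot)$ only in coordinate $(i,x,x')$, with coefficient $-1$. It does not occur in $g(b,\cdot)$, $f(a,\cdot)$ or $f(b,\cdot)$.

**Lemma 7.3 (curvature).** *There are $\kappa_0,\mu_0>0$ such that, whenever $|\mu|\le\mu_0$,*
$$\Phi(\mu):=\mathbb E\max_a\Big(-\Delta_a+\big\langle\mu,\,g(a,\theta)-g(a^*,\theta)\big\rangle\Big)\ \ge\ \kappa_0|\mu|^2.$$

*Proof.* Fix a unit vector $e\in\mathbb R^m$, and apply $(\star)$ to a coordinate where $e$ is nonzero. Then the linear form $H_e(\theta)=\langle e,g(b,\theta)-g(a,\theta)\rangle$ is nonzero.

We claim that $H_e$ is not a multiple of $w_a-w_b$. Choose $j$ with $\alpha_j>0$, and define a table $\theta^\dagger$ as follows. If $j\le n$, put $\theta^\dagger_{a',j}=\mathbf 1\{a'_{-j}=a_{-j}\}$. If $j>n$, put $\theta^\dagger_{a',j}=\mathbf 1\{a'=a\}$. All other entries are zero. Then $g(\cdot,\theta^\dagger)=0$, so $H_e(\theta^\dagger)=0$, while $(w_a-w_b)(\theta^\dagger)=\alpha_j$. This proves the claim.

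The $(a,b)$-ties form a nonempty relatively open subset of the hyperplane $\{w_a=w_b\}$. So $H_e\ne0$ at one of them. Exchanging $a$ and $b$ if needed, assume $H_e>0$ there. On a small ball $U$ around this state, $a$ and $b$ are the top two joint actions, and $H_{e'}\ge2\kappa$ for all $e'$ near $e$.

For small $y>0$, the set $\{\theta\in U:0<w_a-w_b\le\kappa y\}$ has probability $\Omega(y)$. On this set the integrand of $\Phi(ye')$ is at least $\kappa y$, and elsewhere it is nonnegative. So $\Phi(ye')=\Omega(y^2)$, uniformly for $e'$ near $e$. Compactness of the unit sphere completes the proof. ∎

### 7.2 An elimination subroutine

We first ignore incentives. Think of each joint action as having an infinite tape of independent samples. Let $\hat\theta^j$ be the table of means of the first $4^j$ samples on each tape. The subroutine has levels $j=j_0,\dots,J$, with thresholds
$$\tau_j=M\,2^{-j}\sqrt{J+1-j}.$$
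The parameters $M\ge1$, $j_0$ and $J$ are chosen later. The initial active set is $A_{j_0}=\mathcal A$. Level $j$ works as follows.

1. If $|A_j|\ge2$, bring the sample counts up to $4^j$. Do this for the joint actions in $A_j$ if $\lambda=0$, and for all of $\mathcal A$ if $\lambda\ne0$.
2. Pad the level to exactly $K4^j$ steps by playing an element of $A_j$, discarding these observations.
3. For $a\in A_j$, set $\hat\Delta^j_a=\max_{b\in A_j}w_b(\hat\theta^j)-w_a(\hat\theta^j)$. For $a\notin A_j$, set $\hat\Delta^j_a=\hat\Delta_a^{j-1}$.
4. Set $A_{j+1}=\{a\in A_j:\hat\Delta_a^j\le\tau_j\}$.

Step 3 needs only observed samples. Indeed, $w_a$ depends only on $\theta_a$ when $\lambda=0$, and a lone active joint action has estimated gap zero.

Fix $\eta\in(0,1/8]$. The constants $C$ below do not depend on $\eta$, $M$, $j_0$ or $J$.

**Lemma 7.4.** *If $M$ is large enough in terms of $\eta$, there are random variables $\epsilon_j\ge0$ such that for each level $j$:*

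*(a) $|\hat\Delta_a^j-\Delta_a|\le4\eta\Delta_a+C\epsilon_j$ for all $a$, and $\Delta_a\le C\epsilon_j$ for all $a\in A_{j+1}$.*

*(b) $\mathbb E[\epsilon_j\mid\theta]\le C\tau_j$. For each constant $C'$, there is $C$ such that*
$$\Pr[\Delta\le C'\epsilon_j]\le C\tau_j,\qquad\mathbb E\big[\epsilon_j\mathbf 1\{\Delta\le C'\epsilon_j\}\big]\le C\tau_j^2.$$

*Proof.* Define
$$e_j=\max_a|w_a(\hat\theta^j)-w_a(\theta)|,\qquad\xi=\max_{j_0\le j\le J}e_j\mathbf 1\{e_j>\eta\tau_j\},\qquad\epsilon_j=\tau_j+\xi.$$
Thus $e_j\le\eta\tau_j+\xi$ always.

(a) Suppose the best active joint action is eliminated at level $j$. Then $2e_j>\tau_j$, so $e_j\le\xi$. The empirical leader survives, and it is worse by at most $2\xi$. This happens at most $K$ times, so the best active joint action always has gap at most $2K\xi$. Consequently, for $a\in A_j$,
$$|\hat\Delta^j_a-\Delta_a|\le2e_j+2K\xi\le2\eta\tau_j+C\xi.$$
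This proves both claims for active $a$. If $a$ is eliminated at level $j$, then $\tau_j<\hat\Delta_a^j\le\Delta_a+|\hat\Delta_a^j-\Delta_a|$. Substituting and rearranging gives $|\hat\Delta_a^j-\Delta_a|\le4\eta\Delta_a+C\xi$. The estimate does not change afterwards.

(b) Hoeffding's inequality gives $\Pr[e_j>y\mid\theta]\le C\exp(-2\kappa4^jy^2)$. Choose $M$ so that $\exp(-\kappa\eta^2M^2)\le1/8$. Then
$$\Pr[\xi>y\mid\theta]\ \le\ \sum_j\Pr\big[e_j>\max(y,\eta\tau_j)\mid\theta\big]\ \le\ C\sum_j8^{j-J}e^{-\kappa4^jy^2}.$$
So, given $\theta$, the variable $\xi$ is stochastically dominated by some $\xi'$ that is independent of $\theta$ and satisfies
$$\mathbb E\xi'^2\le C\sum_{j\le J}8^{j-J}4^{-j}\le C4^{-J}.$$
Each of the three quantities in (b) is the expectation of a function that increases in $\xi$ for fixed $\theta$. Replace $\xi$ by $\xi'$, apply (4) conditionally on $\xi'$, and use $4^{-J}\le\tau_j^2$. ∎

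Let $X$ be the recommendation at any fixed step of level $j+1$. If $\Delta>C\epsilon_j$, then $A_{j+1}=\{a^*\}$ and $X=a^*$. Hence $\Pr[X\ne a^*]\le C\tau_j$. If $\lambda=0$, then moreover $X\in A_{j+1}$ always. Lemma 7.4 therefore gives a constant $C_1$ such that
$$|G(X)-G^*|\le C_1\tau_j,\qquad\ell(X)\le\begin{cases}C\tau_j^2&\text{if }\lambda=0,\\C\tau_j&\text{if }\lambda\ne0.\end{cases}\tag{5}$$

### 7.3 Correcting the incentives

Repairing an error of size $\tau_j$ through the reserve would cost $O(\tau_j)$ per round, which is too much. The next lemma does it at cost $O(\tau_j^2)$.

**Lemma 7.5.** *There are constants $\eta$, $M$ and $\bar\tau>0$ such that the following holds whenever $\tau_{j_0}\le\bar\tau$. For every level $j$ and every $v\in\mathbb R^m$ with $|v|\le C_1\tau_j$, some rule $X_{j,v}$ based on the data of levels $j_0,\dots,j$ satisfies*
$$G(X_{j,v})=G^*+v,\qquad\ell(X_{j,v})\le C\tau_j^2.$$

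*Proof.* Taking the maximum over all rules $X$ based on these data, define the convex function
$$\Phi_j(\mu)=\max_X\big(-\ell(X)+\langle\mu,G(X)-G^*\rangle\big).$$
We first show that
$$\Phi_j(\mu)\ \ge\ \Phi(\mu)-C\big(\eta|\mu|^2+|\mu|\tau_j+\tau_j^2\big).\tag{6}$$

Let $X'$ maximize the true score $-\Delta_a+\langle\mu,g(a,\theta)\rangle$, so that $X'$ attains $\Phi(\mu)$. Let $X$ maximize the estimated score $-\hat\Delta_a^j+\langle\mu,g(a,\hat\theta^{j_0})\rangle$. This is a valid rule, because level $j_0$ samples all joint actions.

Comparing each maximizer with $a^*$ gives $\Delta_{X'}\le C|\mu|$ and $\hat\Delta_X^j\le\hat\Delta_{a^*}^j+C|\mu|$. By Lemma 7.4(a), $\Delta_X\le C(|\mu|+\epsilon_j)$. So if $X\ne X'$, then $\Delta\le C|\mu|$ or $\Delta\le C\epsilon_j$.

The true score of $X$ falls short of that of $X'$ by at most the sum of their estimation errors. By Lemma 7.4(a), this shortfall is at most
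$$C(\zeta|\mu|+\epsilon_j),\qquad\text{where }\zeta=\eta+|\hat\theta^{j_0}-\theta|.$$
The variable $\zeta$ is bounded. Also $\mathbb E[\zeta\mid\theta]\le\eta+C2^{-j_0}\le2\eta$ if $\bar\tau$ is small in terms of $\eta$. By (4) and Lemma 7.4(b), the event $\Delta\le C|\mu|$ contributes at most $C|\mu|(\eta|\mu|+\tau_j)$ to the expected shortfall. The event $\Delta\le C\epsilon_j$ contributes at most $C(|\mu|\tau_j+\tau_j^2)$. This proves (6).

Now fix $\eta$ so that $C\eta\le\kappa_0/2$ in (6), and fix $M$ as in Lemma 7.4. By Lemma 7.3, for $|\mu|\le\mu_0$,
$$\Psi(\mu):=\Phi_j(\mu)-\langle\mu,v\rangle\ \ge\ \tfrac12\kappa_0|\mu|^2-C|\mu|\tau_j-C\tau_j^2.$$
Choose a constant $\Lambda$ such that the right side is positive when $|\mu|=\Lambda\tau_j$, and require $\bar\tau\le\mu_0/\Lambda$. The function $\Psi$ is convex and $\Psi(0)\le0$. So it is positive outside the ball of radius $\Lambda\tau_j$. Inside this ball it is at least $-C\tau_j^2$. By the minimax theorem,
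$$\max_X\ \inf_{\mu\in\mathbb R^m}\big(-\ell(X)+\langle\mu,G(X)-G^*-v\rangle\big)=\inf_\mu\Psi(\mu)\ge-C\tau_j^2.$$
The inner infimum is finite only if $G(X)=G^*+v$. So a maximizer is the required rule. ∎

### 7.4 Putting this together: the upper bounds in Theorem 3.3

Let $T$ be large. Set $J=\lceil\log_4T\rceil$ if $\lambda=0$, and $J=\lceil\log_8T\rceil$ otherwise. Let $j_0$ be the least $j\ge0$ with $\tau_j\le\bar\tau$, so that $4^{j_0}=O(\log T)$. The policy has three parts, and is truncated at round $T$.

1. Execute level $j_0$ using Lemmas 4.3 and 7.1. This takes $O(\log T)$ BIC rounds.
2. For $j=j_0,\dots,J-1$, give each step $X$ of level $j+1$ a block of two rounds. A fair coin selects the round that executes the step. The other round uses $X_{j,v}$ with $v=G^*-G(X)$.
3. Use $X_{J,0}$ in all remaining rounds.

Every round in parts 2 and 3 has $G=G^*$ exactly. So it is BIC, and by (3) its regret equals its loss $\ell$. Apply (5) and Lemma 7.5. If $\lambda=0$, the total regret is
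$$O\Big(\log T+\sum_{j\le J}4^j\tau_j^2+T\tau_J^2\Big)=O\big(J^2+T4^{-J}\big)=O(\log^2T).$$
If $\lambda\ne0$, it is
$$O\Big(\log T+\sum_{j\le J}4^j\tau_j+T\tau_J^2\Big)=O\big(2^J+T4^{-J}\big)=O(T^{1/3}).\qquad\blacksquare$$

## 8 Conclusions and open questions

In games, incentives affect more than the start of exploration. When they bind at the optimum, the principal must measure what agents would gain by deviating. For smooth priors, this raises the optimal regret from $\log^2T$ to $T^{1/3}$.

Our results are information-theoretic. The policies use exact expectations under the prior, and we do not bound their running time or the instance-dependent constants. They also use the noise distribution, which the policy of MSSW does not need. It is open whether the same rates can be achieved efficiently, or without this knowledge.

Two further questions concern sharpness. One is the leading constant of $T^{1/3}$ in Theorem 3.3. The other is an explicit classification for structured priors, such as congestion games. Theorem 3.2 applies to these, but it leaves the virtual learning problem to be solved.

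## Appendix A: Lower bounds for stochastic utilities

### A.1 A two-state inequality

The noise in this appendix is Bernoulli. Suppose $\lambda\ge0$ satisfies (2), and let $\Delta_a=\max_bw_b-w_a$. For a fixed policy, write
$$D(\theta)=\mathbb E\Big[\sum_{t\le T}\Delta_{a_t}\,\Big|\,\theta\Big].$$
Identity (3) uses only (2). So a BIC policy has regret at least $\mathbb ED(\theta)$.

**Lemma A.1.** *Let $\theta,\theta'$ differ only at the joint action $c$. Suppose $\theta_c,\theta_c'$ lie in a fixed compact subset of $(0,1)^d$, and $|\theta_c-\theta_c'|=O(\delta)$. Suppose also that $\Delta_c(\theta)>0$, and that each joint action has gap at least $\delta$ in one of the two states. Then*
$$D(\theta)+D(\theta')\ \ge\ \frac{T\delta}4\exp\Big(-\frac{C\delta^2D(\theta)}{\Delta_c(\theta)}\Big).\tag{7}$$
*In particular, if $\Delta_c(\theta)\ge\kappa$, then $D(\theta)+D(\theta')=\Omega(\min\{T\delta,\delta^{-2}\})$.*

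*Proof.* Let $P,P'$ be the laws of the run in the two states. Under $P$, the expected number of plays of $c$ is at most $D(\theta)/\Delta_c(\theta)$. By the chain rule, $\mathrm{KL}(P\|P')\le C\delta^2D(\theta)/\Delta_c(\theta)$.

Let $E$ be the event that at least $T/2$ rounds have $\Delta_{a_t}(\theta)\ge\delta$. Then $D(\theta)+D(\theta')\ge\frac{T\delta}2\big(P(E)+P'(E^c)\big)$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). This gives (7). For the last claim, consider whether $D(\theta)\ge\delta^{-2}$. ∎

### A.2 The lower bounds in Theorem 3.3

Given $a\ne b$, take a small ball $U$ around an $(a,b)$-tie, on which all other joint actions have gap at least $\kappa$. For small $\delta$, the slab
$$S_\delta=\{\theta\in U:\delta\le w_a-w_b<2\delta\}$$
has volume $\Omega(\delta)$. In each case below, we translate this slab along one entry so that $w_a-w_b$ falls by $3\delta$. The translated slab stays in a fixed compact subset of the open cube. On it, $a$ has gap at least $\delta$. On $S_\delta$, every other joint action does.

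**Case $\lambda\ne0$.** Apply $(\star)$ to a coordinate with $\lambda_{i,x,x'}>0$, obtaining $a,b,c$. Raise $\theta_{c,i}$ by $3\delta/\lambda_{i,x,x'}$. This lowers $w_a$ by $3\delta$ and leaves $w_b$ unchanged. Since $c\notin\{a,b\}$, we have $\Delta_c\ge\kappa$ on $S_\delta$.

Take $\delta=T^{-1/3}$. By Lemma A.1, each state in $S_\delta$ and its translate satisfy $D(\theta)+D(\theta')=\Omega(T^{2/3})$. Integrating, and using the lower bound on the density, gives $\mathbb ED(\theta)=\Omega(\delta T^{2/3})=\Omega(T^{1/3})$.

**Case $\lambda=0$.** Take any $a\ne b$ and any $j$ with $\alpha_j>0$. Raise $\theta_{b,j}$ by $3\delta/\alpha_j$, and apply (7) with $c=b$, for which $\Delta_b(\theta)\ge\delta$.

Let $\delta\ge T^{-1/4}$. Either $D(\theta)\ge(\log T)/(4C\delta)$, or (7) gives
$$D(\theta)+D(\theta')\ge T^{3/4}\delta/4\ge T^{1/4}/(4\delta).$$
In both cases the sum is $\Omega(\delta^{-1}\log T)$. So $S_\delta$ and its translate contribute $\Omega(\log T)$ to $\mathbb ED(\theta)$. There are $\Omega(\log T)$ dyadic values of $\delta$ between $T^{-1/4}$ and a small constant, and their slabs are disjoint. Hence $\mathbb ED(\theta)=\Omega(\log^2T)$. ∎

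### A.3 The routing game: proof of Theorem 3.4(b)

In the last two constructions, a *payoff* $y$ stands for the utility $\frac12+\frac y{10}$.

Road $Q$ has payoff $0$. Road $P$ has payoff $p_1$ for a lone driver and $p_2$ when shared. Let $Z$ take each value $\pm2^{-j}$, $j\ge1$, with probability proportional to $j^{-2}$. The prior is
$$(p_1,p_2)=\begin{cases}(3,\,1)&\text{with probability }4/5\text{ (good regime)},\\(-1,\,-3+Z)&\text{with probability }1/5\text{ (poor regime)}.\end{cases}$$

**Explorability.** Both prior means are positive, so always recommending $PP$ is BIC. Its samples reveal the regime in the limit. After enough of them, the posterior means of $p_1,p_2$ are both positive with positive probability, and both negative with positive probability. The equilibrium rule then has $G>0$ in all four coordinates. Mixing in any joint action with small probability keeps it BIC, so $B=\mathcal A$.

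**The multiplier.** Put $\lambda=\frac12$ on the two coordinates $(i,Q,P)$, and zero on the others. The virtual payoffs are as follows.

| Regime | $PP$ | either split | $QQ$ |
|---|---|---|---|
| good | $1$ | $1$ | $-3$ |
| poor | $-3+Z$ | $1-Z/2$ | $1$ |

Consider the following rule, in which splits are oriented by a fair coin. In the poor regime, split if $Z<0$ and play $QQ$ otherwise. In the good regime, split with probability $s$ and play $PP$ otherwise. This rule always maximizes the virtual payoff.

In payoff units, its two coordinates $(i,Q,P)$ are equal and sum to
$$\tfrac15\,\mathbb E\big[(3-Z)\mathbf 1\{Z<0\}+2\cdot\mathbf 1\{Z>0\}\big]-\tfrac45s.$$
The expectation lies in $[2,4]$, so the sum vanishes for some $s\in[\frac12,1]$. The two coordinates $(i,P,Q)$ are equal and sum to at least $\frac45\cdot2-\frac15>0$. So this rule is BIC and has $\langle\lambda,G\rangle=0$. By Lemma 6.2, equation (2) holds.

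**Regret.** Choose $j$ with $2^{-j}=\Theta(T^{-1/3})$. The two poor states with $Z=\pm2^{-j}$ differ only at $c=PP$, whose gap is at least $0.3$. Lemma A.1 applies with $\delta=2^{-j}/20$ and gives $D(\theta)+D(\theta')=\Omega(T^{2/3})$. Each of these states has probability $\Omega(1/\log^2T)$, which proves the lower bound.

Without incentives, a split is optimal in the good regime and $QQ$ is optimal in the poor one. Playing a split $O(\log T)$ times identifies the regime with probability $1-1/T$, so regret $O(\log T)$ is achievable. ∎

### A.4 No general rate: proof of Theorem 3.4(c)

Draw a positive integer $j$ from a distribution such that $\Pr[j\ge T]\ge40\varepsilon_T$ for all large $T$. Draw an independent uniform sign $\chi$, and put $z=2^{-j}(1+\chi/4)$. The value of $z$ determines $\chi$. The payoffs of the row agent, the column agent and the principal are as follows.

| | column 1 | column 2 |
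|---|---|---|
| row 1 | $(0,\,0,\,0)$ | $(z-1,\,0,\,1)$ |
| row 2 | $(-\chi,\,-1,\,0)$ | $(z,\,0,\,0)$ |

The column agent's constraints hold exactly when $(2,1)$ has probability zero. Given this, $X$ is BIC if and only if
$$\Pr[X=(1,2)]\ \le\ \mathbb E\big[\chi\,\mathbf 1\{X=(1,1)\}\big]=\tfrac12-\mathrm{err}(X).$$
Here $\mathrm{err}(X)$ is the error probability of guessing $\chi=1$ exactly when $X=(1,1)$. The left side is the principal's expected payoff.

Always recommending $(2,2)$ is BIC and reveals $z$ in the limit. So the principal can eventually guess $\chi$ with arbitrarily small error. She can play $(1,1)$ when the guess is $+1$, and otherwise mix $(1,2)$ with $(2,2)$ to make the inequality tight. Hence the benchmark payoff is $\frac12$, and every BIC round has $\mathrm{reg}(a_t)\ge\mathrm{err}(a_t)/10$.

Now fix $j\ge T$. Since $(2,1)$ is never played, the laws of the first $T$ rounds under the two signs are within total variation distance $T2^{-j}/20\le\frac12$. So $\mathrm{err}(a_t)\ge\frac14\Pr[j\ge T]$ for all $t\le T$. Therefore $R^*(T)\ge\frac T{40}\Pr[j\ge T]\ge\varepsilon_TT$ for all large $T$. ∎
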